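\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\s}[2]{{#1}^{(#2)}}
\newcommand{\hp}{\hat{p}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive Sampling for Tracking Drifting and Correlated Distributions: A Bayesian Auditing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of tracking $K$ drifting and correlated probability mass functions (pmfs) over $N$ rounds, with one sample per round, is studied. The cost of a strategy is the time-averaged mean squared error of its worst estimate. For an arbitrary joint prior, a strategy is constructed whose cost on every instance is at most $\epsilon^2+(\ln(1/\eta)+K+\Psi)/N$, up to logarithmic factors. Here $\eta$ is the prior mass within distance $\epsilon$ of the instance, and $\Psi$ measures the roughness of a single trajectory. The prior-mass bound that even sampling gives for the average pmf is thus obtained for all the pmfs at once. More generally, the strategy competes with an oracle that knows the instance, pools related pmfs and moves its budget over time. For prevalence curves driven by unknown factors in unknown groups, this determines the minimax rate up to logarithmic factors, whereas non-adaptive sampling can lose a factor of nearly $K$. It is also shown that neither $K$ nor $\Psi$ can be dropped from the bound, and that any strategy attaining it must sample in bursts.
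\end{abstract}

\section{Introduction}
Suppose that a health authority must report the prevalence of an infection in each of many regions, day after day, and that it has few tests. Prevalence rises and falls, so old tests lose their value. Some regions move together, so a test in one of them says something about the others. The authority does not know which regions are changing or which of them move together, and it would like its worst estimate to be as good as possible.

Kartik, Sood, Mitra and Javidi \cite{kartik} studied this problem for fixed pmfs under an independent prior. They closed with two questions: how to handle pmfs that vary in time, and how to use a prior that correlates them. They suggested that a Bayesian model would help with both. A joint prior does supply a good estimator. If it puts mass $\eta$ near the truth and the samples are spread evenly, then the error \emph{averaged over regions} is of order $\ln(1/\eta)/N$. However, all of this error may fall on one region, which then fares $K$ times worse. It is difficult to redirect samples to that region, because estimation errors are not observed and a day that has passed cannot be sampled again.

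Our goal is to answer the two questions together, for every prior. Our contributions are (i) a strategy that extends the prior-mass bound from the average region to the worst region, and that competes with an oracle whose pooling and allocation change over time (Theorem \ref{thm:main}); (ii) a proof that the two additional terms in our bound are needed, so that a prior alone does not suffice (Theorem \ref{thm:terms}); and (iii) the minimax rate, up to logarithmic factors, for prevalence curves with an unknown factor structure, together with proofs that this rate requires both adaptivity and sampling in bursts (Section \ref{sec:app}).

\paragraph*{Related Work}
The allocation problem for fixed distributions was studied in \cite{antos,carpentier,shekhar,kartik} and more recently in \cite{aznag}. Satsangi \cite{satsangi} treats the cumulative error of fixed independent coins and lists drift as an extension. In these works the allocation is driven by unknown variances. Here it is driven by unknown drift and correlation, and our guarantees hold up to logarithmic factors. Adaptation to unknown drift is understood for a single, fully observed stream \cite{baby,mazzetto}. Adaptive sampling has also been used for low-rank matrices \cite{krishnamurthy,locatelli}, but for other losses and with matrices that stay available for sampling. We know of no earlier frequentist bound on the worst error that exploits a general joint prior on drifting pmfs.

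The closest results in spirit come from collaborative learning \cite{blum,haghtalab}. There, a hypothesis from a class $\mathcal{H}$ that is good on each of $K$ fixed distributions is learned with a sample size that scales as $\ln|\mathcal{H}|+K$ in place of $K\ln|\mathcal{H}|$. Theorem \ref{thm:terms} shows that the direct analogue of this statement is false in our setting, and Theorem \ref{thm:main} gives a corrected form.

We borrow several ideas. The repeated halving of the set of poorly served distributions is from \cite{blum}. Our posterior update is the exponentially weighted average \cite{kivinen} for experts that may abstain \cite{freund}, which was applied to subgroups in \cite{lykouris}. The role of prior mass is classical \cite{ghosal}. Randomly timed checks at many time scales appear in non-stationary bandits \cite{auer,wei}, and weighting items by recency goes back at least to \cite{elias}.

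\paragraph*{Notation}
Subscripts index time and superscripts index pmfs. We write $[N]=\{1,\dots,N\}$, $\Delta$ for the set of pmfs on $[L]$, and $\|\cdot\|$ for the Euclidean norm. An outcome $l\in[L]$ is identified with the $l$-th vertex of $\Delta$. For a sequence $x$ and a set of rounds $I$, let $\|x\|_I^2\doteq\sum_{n\in I}\|x_n\|^2$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

\section{Problem Formulation}
There are $K$ \emph{arms} and $N$ rounds, where $2\le K\le N$. An \emph{instance} is an arbitrary array $p=(\s{p}{k}_n)\in\Delta^{K\times N}$, fixed in advance. In round $n$, a randomized strategy $g$ uses its past observations to form an estimate $\s{\hp}{k}_n$ for every arm and to select one arm $U_n$. It then observes a fresh outcome $Y_n\sim\s{p}{U_n}_n$. The error of arm $k$ on a set of rounds $I$ and the cost of $g$ are
\begin{align}
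\s{\Ls}{k}(I)\doteq\big\|\s{\hp}{k}-\s{p}{k}\big\|_I^2,\qquad
J_N(g,p)\doteq\max_k\frac1N\,\E_p^g\big[\s{\Ls}{k}([N])\big].
\end{align}
We are given a prior $\pi$, which may be any probability measure on $\Delta^{K\times N}$. It can express spatial smoothness, latent factors, an epidemic model, or a mixture of these.

\begin{remark}
The instance is not assumed to be drawn from $\pi$, or even to lie in its support. Our upper bounds hold at each individual $p$, without the local averaging used in \cite{kartik}.
\end{remark}

We are also given a finite \emph{dictionary} $\F$ of trajectories $f:[N]\to\Delta$, which describe a single arm over short periods. The \emph{roughness} of an instance is
\begin{align}\label{eq:psi}
\Psi\doteq\max_k\ \min_{\mathcal{P}}\ \sum_{I\in\mathcal{P}}\Big(1+\min_{f\in\F}\big\|\s{p}{k}-f\big\|_I^2\Big),
\end{align}
where $\mathcal{P}$ ranges over the partitions of $[N]$ into intervals. Our default dictionary consists of the constant trajectories whose entries are multiples of $1/N$, so that $|\F|\le(N+1)^L$. Every pmf is within squared distance $1/N$ of such a point, since this holds in expectation for the empirical distribution of $N$ draws. Hence $\Psi\le S+1$ when each arm has at most $S$ constant pieces. Note that \eqref{eq:psi} takes a maximum over the arms and does not add up their contributions.

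\paragraph*{The Oracle}
An oracle that knows $p$ chooses a \emph{plan}. This is a partition of $[K]\times[N]$ into \emph{pools} $R=A_R\times I_R$, where $A_R$ is any set of arms and $I_R$ is an interval. Each pool receives a tolerance $b_R\ge0$ and a share $\lambda_R>0$ of the budget, subject to
\begin{align}\label{eq:budget}
\sum_{R:\,n\in I_R}\lambda_R\le1\qquad\text{for every round }n.
\end{align}
The prior mass of the models that fit the instance on the pool $R$ is
\begin{align}\label{eq:eta}
\eta_R\doteq\pi\Big\{f:\ \max_{k\in A_R}\big\|\s{f}{k}-\s{p}{k}\big\|_{I_R}^2\le b_R\Big\}.
\end{align}
If the share $\lambda_R$ is spread evenly over $A_R$, then a posterior mean has expected error at most $b_R+4\ln(1/\eta_R)/\lambda_R$ on $I_R$, on average over the arms of the pool (see Appendix \ref{app:post}). We credit the oracle with this accuracy on \emph{every} arm of the pool. The value of the plan is therefore defined as
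\begin{align}
\Phi\doteq\max_k\sum_{R:\,k\in A_R}\Big(b_R+\frac{\ln(1/\eta_R)}{\lambda_R}\Big).
\end{align}
We write $M$ for the largest number of pools to which one arm belongs.

\section{Definitions and Framework}
Throughout, let
\begin{align}
m\doteq\lfloor\log_2N\rfloor+1,\qquad q\doteq\lfloor\log_2K\rfloor+1,\qquad \ell\doteq m+\ln|\F|,\qquad \tau\doteq400m^2.
\end{align}
Our strategy collects two kinds of samples. \emph{Survey} samples are used to form the estimates, and \emph{audit} samples are used to find arms whose estimates are poor. In round $n$, arm $k$ is surveyed with a probability $\s{s}{k}_n$ that is specified in Section \ref{sec:strat}. It always lies in the set $\mathcal{G}$ of powers of two in $(\frac{1}{8K},\frac18]$.

\subsection{Prior Belief}
Since the pools are unknown, we enlarge the prior. An \emph{expert} is a triple $(A,I,f)$. It forecasts $\s{f}{k}_n$ at each point $(k,n)$ of its \emph{domain} $A\times I$ and abstains elsewhere. Under the enlarged prior the three components are independent. The nonempty set $A\subseteq[K]$ has probability proportional to $(2K)^{-|A|}$, the interval $I$ is uniform, and $f\sim\pi$. Because
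\begin{align}\label{eq:sets}
\sum_{A\ne\emptyset}(2K)^{-|A|}\le e^{1/2}-1<1,
\end{align}
each domain $A\times I$ has probability at least $(2K)^{-|A|}N^{-2}$.

\subsection{Posterior Update}\label{sec:post}
We use the following procedure, which applies to any family of experts $e$ with prior $\Pi$ and forecasts $\s{x}{k}_{e,n}\in\Delta$. It maintains a measure $w$ on the experts, initially $\Pi$. Its output $\s{\hat x}{k}_n$ is the $w$-weighted mean of the forecasts of those experts whose domain contains $(k,n)$. If it is given an outcome $Y$ of arm $k$ in round $n$, it updates the weights of those experts by
\begin{align}\label{eq:update}
w(de)\leftarrow w(de)\exp\Big(\tfrac14\big\|\s{\hat x}{k}_n-Y\big\|^2-\tfrac14\big\|\s{x}{k}_{e,n}-Y\big\|^2\Big).
\end{align}
All other weights stay the same.

We run one copy of this procedure, with the enlarged prior, for each $\gamma\in\mathcal{G}$. In round $n$, the copy $\gamma=\s{s}{k}_n$ supplies the estimate $\s{\hp}{k}_n$, and it alone receives the outcome if arm $k$ is surveyed. Keeping the copies separate prevents a heavily sampled arm that fits a model poorly from spoiling the estimates of lightly sampled arms.

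\subsection{Audits}
A \emph{block} of level $j\in\{0,\dots,m-1\}$ is an interval $\{(i-1)2^j+1,\dots,i2^j\}$ contained in $[N]$. There are at most $2N$ blocks, and every interval is a disjoint union of at most $2m$ of them. For each block $B$, an arm $V_B$ is drawn uniformly and independently. Each round of $B$ is used with probability $1/(2m)$ to sample $V_B$.

Suppose that $V_B=k$. The audit samples of $B$ are given to a fresh copy of the procedure in Section \ref{sec:post}, whose experts all have domain $\{k\}\times B$. These experts are our own estimate $\s{\hp}{k}$, with prior mass $1/2$, and the elements of $\F$, with mass $1/(2|\F|)$ each. Let $\tilde p$ be the output of this copy. We call $B$ \emph{suspect} for arm $k$ if
\begin{align}\label{eq:suspect}
\big\|\tilde p-\s{\hp}{k}\big\|_B^2>10\tau.
\end{align}
Blocks are processed when they end, with shorter blocks first. Arm $k=V_B$ raises an \emph{alarm} on $B$ if $B$ is suspect for $k$ and does not overlap the block of any earlier alarm of $k$. Audit samples affect the strategy only through these alarms.

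\section{Strategies and Performance Bounds}\label{sec:strat}
The idea is to survey an arm at a rate inversely proportional to the age of its last alarm. Age is measured by counting the later alarms of arms that have done about as badly so far.

More precisely, the strategy runs in \emph{phases}, each with a quota $a$. The $i$-th alarm of an arm within a phase has \emph{tier} $\lceil i/a\rceil$. The \emph{age} $\s{\alpha}{k}$ is one plus the number of alarms that came after the latest alarm of arm $k$ and have the same tier as that alarm. It is infinite if arm $k$ has raised no alarm in the current phase. Algorithm \ref{alg} gives the full strategy.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Audited Bayesian Sampling}\label{alg}
Start a phase with $a=1$\;
\For{$n=1$ \KwTo $N$}{
For each $k$, let $\s{s}{k}_n$ be $\max\big\{\frac{1}{4K},\frac{1}{4q^2\s{\alpha}{k}}\big\}$ rounded down to a power of two\;
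Output the estimates $\s{\hp}{k}_n$\;
Draw one action: survey arm $k$ with probability $\s{s}{k}_n$, or sample for the current audit of level $j$ with probability $\frac1{2m}$\;
Give the outcome to the corresponding copy of the update \eqref{eq:update}\;
\For{each block that ends at $n$, shortest first}{
If it produces an alarm, update the ages\;
If some arm now has $qa$ alarms in this phase, double $a$ and start a new phase\;
}
}
\end{algorithm}

There are at most $q$ tiers, and arms whose latest alarms share a tier have distinct ages. Ages above $K$ do not affect $\s{s}{k}_n$. Therefore
\[
\sum_k\s{s}{k}_n\le\frac14+\frac{q}{4q^2}\sum_{i=1}^K\frac1i\le\frac12,
\]
and the action probabilities sum to at most one. If no action is drawn, or the chosen level has no current block, an arbitrary arm is sampled and its outcome is discarded.

\subsection{Upper Bounds}
The algorithm depends only on $K$, $N$, $\pi$ and $\F$. Nevertheless, it competes with every plan.

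\begin{theorem}\label{thm:main}
Let $g$ be the strategy in Algorithm \ref{alg}. For every prior, dictionary, instance and plan,
\begin{align}
J_N(g,p)\le\frac{C\ln(N|\F|)}{N}\Big(\Phi\ln^3K+(KM\ln K+\Psi)\ln^2N\Big).
\end{align}
\end{theorem}

The plan with a single pool and tolerance $N\epsilon^2$ gives the following special case.

\begin{corollary}\label{cor:single}
Let $\eta(\epsilon)\doteq\pi\{f:\max_k\|\s{f}{k}-\s{p}{k}\|_{[N]}^2\le N\epsilon^2\}$. For every $\epsilon\ge0$,
\begin{align}
J_N(g,p)\le C\ln(N|\F|)\ln^3N\,\Big(\epsilon^2+\frac{\ln(1/\eta(\epsilon))+K+\Psi}{N}\Big).
\end{align}
\end{corollary}

The proof of Theorem \ref{thm:main} has three steps. The posterior update limits the total error of any set of arms from one pool while they are well surveyed. The audits convert errors into alarms and back. A counting argument then shows that the sampling rule keeps the number of alarms of every arm small. The first step is a high-probability form of the standard bound for experts that may abstain \cite{freund,kivinen}.

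\begin{lemma}\label{lem:post}
Consider the procedure in Section \ref{sec:post} with predictable forecasts. Suppose that it receives at most one outcome per round. Suppose also that, given the past, it receives a fresh outcome of arm $k$ in round $n$ with probability $\gamma\s{\chi}{k}_n$, where $\s{\chi}{k}_n\in\{0,1\}$ is predictable. Fix $u>0$ and a set $E$ of experts with common domain $R$ and $\Pi(E)>0$. Let $\s{d}{k}_n$ be the mean of $\|\s{x}{k}_{e,n}-\s{p}{k}_n\|^2$ over $e\sim\Pi(\cdot\mid E)$. With probability at least $1-e^{-u}$,
\begin{align}
\sum_{(k,n)\in R}\s{\chi}{k}_n\big\|\s{\hat x}{k}_n-\s{p}{k}_n\big\|^2\le3\sum_{(k,n)\in R}\s{\chi}{k}_n\s{d}{k}_n+\frac{8\ln(1/\Pi(E))+64u}{\gamma}.
\end{align}
\end{lemma}
\begin{proof}
See Appendix \ref{app:post}.
\end{proof}

For the analysis, we let every arm produce an independent outcome in every round, whether or not it is observed. The test \eqref{eq:suspect} is then defined for every arm and every block, using the rounds assigned to the audit of that block. We call $B$ \emph{$\gamma$-covered} for arm $k$ if $\s{s}{k}_n\ge\gamma$ for all $n\in B$.

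\begin{lemma}\label{lem:event}
Fix an instance and a plan with $\Phi<\infty$. There is an event $\mathcal{E}$ of probability at least $1-C/N$ on which the following hold for all pools $R$, nonempty sets $A\subseteq A_R$, numbers $\gamma\ge1/(8K)$, arms $k$ and blocks $B$.
\begin{enumerate}
\item[(a)] $\displaystyle\sum_{i\in A}\s{\Ls}{i}\big(\{n\in I_R:\s{s}{i}_n\ge\gamma\}\big)\le C\Big(|A|b_R+|A|Km+\frac{\ln(1/\eta_R)}{\gamma}\Big)$.
\item[(b)] If $B$ is suspect for $k$, then $\s{\Ls}{k}(B)>\tau$. Otherwise,
\[
\s{\Ls}{k}(B)\le6\min_{f\in\F}\big\|\s{p}{k}-f\big\|_B^2+Cm\ell.
\]
\item[(c)] The number of alarms that the arms in $A$ raise on $\gamma$-covered blocks contained in $I_R$ is at most
\[
C|A|m+\frac{C}{Km}\Big(|A|b_R+\frac{\ln(1/\eta_R)}{\gamma}\Big).
\]
\item[(d)] If arm $k$ raises $z$ alarms in total, then at most $(2K+m)z+CKm$ blocks are suspect for it.
\end{enumerate}
\end{lemma}
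\begin{proof}
See Appendix \ref{app:event}.
\end{proof}

The next lemma is the main step. It is where the oracle's budget constraint \eqref{eq:budget} is used, although the algorithm never tries to identify the pools or their shares.

\begin{lemma}\label{lem:alarms}
On the event $\mathcal{E}$, every arm raises at most $Cq\big(mM+\frac{q^2\Phi}{Km}\big)$ alarms.
\end{lemma}
\begin{proof}
See Appendix \ref{app:alarms}.
\end{proof}

Theorem \ref{thm:main} is deduced from these lemmas in Appendix \ref{app:main}.

\subsection{Lower Bounds}
One might hope that prior mass alone controls the worst arm. In fact, Corollary \ref{cor:single} becomes false if either $K$ or $\Psi$ is removed.

\begin{theorem}\label{thm:terms}
Let $L=2$.
\begin{enumerate}
\item[(a)] There are $K+1$ instances, all constant in time, such that every strategy has $J_N\ge K/(8N)$ on one of them.
\item[(b)] Let $Q\ge(18N)^2$ be an integer with $K\ln Q\le N$. There is a set of at most $KQ$ instances such that every strategy has $J_N\ge K\ln Q/(32N)$ on one of them.
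\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:terms}.
\end{proof}

Let $\pi$ be uniform on these instances and take $\epsilon=0$. In (a), $\ln(1/\eta)=\ln(K+1)$ and $\Psi=1$. In (b), $\ln(1/\eta)\le2\ln Q$. If $K$ and $\ln Q$ are both of order $\sqrt N$, then every strategy has constant cost on some instance in (b), although $(\ln(1/\eta)+K)/N$ is of order $N^{-1/2}$. Some regularity of the individual trajectories is therefore needed to close the gap between the average arm and the worst arm.

\section{Results for Prevalence Tracking}\label{sec:app}
Let $L=2$, so that each arm is described by its prevalence curve. Suppose that the arms are partitioned into groups $A_1,A_2,\dots$, and that group $i$ goes through a \emph{wave} on an interval $I_i$. By this we mean the following.
\begin{itemize}
\item Each arm of the group is constant before $I_i$ and constant after $I_i$.
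\item The interval $I_i$ splits into at most $S_i$ intervals on which all arms of the group are constant.
\item On $I_i$, the curves of the group lie in an affine space of dimension at most $r_i$, where $1\le r_i\le\min\{|A_i|,S_i\}$.
\end{itemize}
Such a wave has on the order of $D_i\doteq r_i(S_i+|A_i|)$ parameters. The peak number of active parameters is
\begin{align}
D\doteq\max_n\sum_{i:\,n\in I_i}D_i.
\end{align}

\begin{theorem}\label{thm:waves}
\leavevmode
\begin{enumerate}
\item[(a)] There is a prior, depending only on $K$ and $N$, for which Algorithm \ref{alg} with the default dictionary satisfies $J_N\le C(D+K)\ln^5N/N$ on every instance of this form.
\item[(b)] Fix any groups and any values $r_i,S_i$ as above, with $I_i=[N]$ for all $i$ and $D\le N$. Every strategy, even one that knows these quantities, has $J_N\ge D/(32N)$ on some such instance.
\item[(c)] Let $KS\le N$. Every strategy that selects arms without regard to the outcomes has $J_N\ge KS/(16N)$ on some instance with a single group, $r_1=1$ and $S_1=S$.
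\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:waves}.
\end{proof}

In (b) we have $D\ge K$, so the minimax cost is $D/N$ up to logarithmic factors. It is attained without knowing the groups, ranks or change points, and without any incoherence or separation condition. For example, take one group with $r_1=1$ and $S_1=K$, and let $N\ge K(K+1)$. The optimal cost is then about $K/N$. It rises to order $K^2/N$ if we give up adaptivity, by (c). It also rises to order $K^2/N$ if the arms are unrelated, by (b) with singleton groups. Moreover, the costs of waves that occur at different times do not add up. If $K$ waves of $K$ pieces each visit the regions one after another, the instance has about $K^2$ parameters, but the cost is still about $K/N$.

The audits spend long bursts on single arms even when nothing is changing. This is unavoidable. Fix $K$ consecutive intervals $B_1,\dots,B_K$ of a common length $\beta$, and let $\s{T}{k}_B$ be the number of samples of arm $k$ in $B$. Let $\Py_0$ and $\E_0$ refer to the instance in which every prevalence is always $1/2$, and define
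\begin{align}
\kappa\doteq\frac1K\sum_{i=1}^K\sum_{k=1}^K\E_0\Big[\big(\s{T}{k}_{B_i}/\beta\big)^2\Big].
\end{align}
This is the probability that two independent random rounds of a random $B_i$ sample the same arm.

\begin{proposition}\label{prop:bursts}
Every strategy has $J_N\ge K/(32N\sqrt\kappa)$ on some instance with $D=2K$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:bursts}.
\end{proof}

To match Theorem \ref{thm:waves}(a), a strategy must therefore have $\kappa\ge1/\mathrm{polylog}(N)$ at every scale $\beta\le N/K$. A strategy that spreads its samples evenly on this static instance has $\kappa=O(1/K)$ for $\beta\ge K$, and loses a factor of nearly $\sqrt K$.

\section{Conclusions and Future Work}
A sampling strategy was given for tracking drifting and correlated pmfs uniformly well under an arbitrary prior. Its worst error obeys the prior-mass bound, up to logarithmic factors and two additive terms that cannot be dropped. It is nearly minimax optimal for prevalence curves with an unknown factor structure.

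Two directions remain open. The first is computational. The update \eqref{eq:update} integrates over all models and all sets of arms, and we make no claim that this can be done efficiently. The second is to sharpen the bound. We have not optimized its constants or logarithmic factors, and it does not improve when the variances are small. In particular, it does not replace the second-order guarantees of \cite{shekhar,kartik} for fixed pmfs.

\appendix

\section{Proof of Lemma \ref{lem:post}}\label{app:post}
The function $x\mapsto\exp(-\|x-Y\|^2/4)$ is concave on $\Delta$, because $\|x-Y\|^2\le2$ there. By Jensen's inequality, the update \eqref{eq:update} never increases the total mass of $w$. Thus $w(E)\le1$ at the end.

If the procedure receives an outcome $Y$ of arm $k$ in round $n$ and $(k,n)\in R$, let $X_n$ be the mean of $\|\s{\hat x}{k}_n-Y\|^2-\|\s{x}{k}_{e,n}-Y\|^2$ over $e\sim\Pi(\cdot\mid E)$. Otherwise let $X_n=0$. A second use of Jensen's inequality gives $w(E)\ge\Pi(E)\exp(\sum_nX_n/4)$. Hence
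\begin{align}\label{eq:regret}
\sum_nX_n\le4\ln(1/\Pi(E)).
\end{align}

Write $\s{\hat d}{k}_n=\|\s{\hat x}{k}_n-\s{p}{k}_n\|^2$. Given the past, and given that an outcome of arm $k$ with $(k,n)\in R$ is received, $X_n$ has mean $\s{\hat d}{k}_n-\s{d}{k}_n$. Also $|X_n|\le2$. Since
\[
\|\hat x-Y\|^2-\|x-Y\|^2=\langle\hat x-x,\ \hat x+x-2Y\rangle
\quad\text{and}\quad\|\hat x+x-2Y\|^2\le8,
\]
we have $X_n^2\le16(\s{\hat d}{k}_n+\s{d}{k}_n)$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we obtain
\[
\E\big[e^{-X_n/32}\mid\text{past}\big]\le1-G_n\le e^{-G_n},\qquad
G_n\doteq\frac{\gamma}{64}\sum_{k:\,(k,n)\in R}\s{\chi}{k}_n\big(\s{\hat d}{k}_n-3\s{d}{k}_n\big).
\]
So $\exp(\sum_n(G_n-X_n/32))$ has expectation at most one. By Markov's inequality, $\sum_nG_n\le\sum_nX_n/32+u$ with probability at least $1-e^{-u}$. Together with \eqref{eq:regret}, this proves the lemma. \qed

\medskip
Taking expectations in \eqref{eq:regret} instead, with experts $f\sim\pi$ on a pool $R$ and $\gamma=\lambda_R/|A_R|$, gives the statement that follows \eqref{eq:eta}.

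\section{Proof of Lemma \ref{lem:event}}\label{app:event}
We reveal the randomness in the following order. In round $n$, we reveal the action (a survey of a given arm, an audit of a given level, or neither) and the outcomes of all $K$ arms. We then reveal $V_B$ for the blocks ending at $n$, one at a time in processing order. The estimates and survey probabilities do not depend on $V_B$ until $B$ is processed, so they are predictable in this filtration. Just before $B$ is processed, we know for every arm whether it would raise an alarm on $B$, and $V_B$ is still uniform.

\paragraph*{Part (a)}
Fix $R$, $A$ and $\gamma'\in\mathcal{G}$. Apply Lemma \ref{lem:post} to the copy $\gamma'$, with $\s{\chi}{k}_n=\one\{\s{s}{k}_n=\gamma'\}$ and $u=|A|\ln(2K)+4\ln N$. Let $E$ consist of the experts $(A,I_R,f)$ with $f$ in the set in \eqref{eq:eta}, so that $\Pi(E)\ge\eta_R(2K)^{-|A|}N^{-2}$. There are at most $N^2$ pools and at most $N$ copies. By \eqref{eq:sets}, all the resulting inequalities hold together with probability at least $1-1/N$.

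Now sum them over $\gamma'\ge\gamma$. The copies use disjoint sets of pairs $(k,n)$ and have the same values $\s{d}{k}_n$, so the first terms on the right add up to at most $3|A|b_R$. Since $\sum_{\gamma'\ge\gamma}1/\gamma'\le2/\gamma$, the second terms add up to at most $C(\ln(1/\eta_R)+|A|m)/\gamma$. Part (a) follows because $1/\gamma\le8K$.

\paragraph*{Part (b)}
For each pair $(k,B)$, apply Lemma \ref{lem:post} to the audit with $\gamma=1/(2m)$ and $u=4\ln N$. Do this once for the expert $\s{\hp}{k}$ and once for an element $f\in\F$ closest to $\s{p}{k}$ on $B$. We have $2m(8\ln2+256\ln N)\le\tau$. So, with probability at least $1-4/N^2$, all pairs satisfy
\begin{align}
\big\|\tilde p-\s{p}{k}\big\|_B^2&\le3\s{\Ls}{k}(B)+\tau,\label{eq:aud1}\\
\big\|\tilde p-\s{p}{k}\big\|_B^2&\le3\big\|f-\s{p}{k}\big\|_B^2+\tau+16m\ln|\F|.\label{eq:aud2}
\end{align}
By \eqref{eq:aud1}, $\|\tilde p-\s{\hp}{k}\|_B^2\le8\s{\Ls}{k}(B)+2\tau$. Hence a suspect block has $\s{\Ls}{k}(B)>\tau$. For any other block, $\s{\Ls}{k}(B)\le20\tau+2\|\tilde p-\s{p}{k}\|_B^2$, and \eqref{eq:aud2} gives the claim.

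\paragraph*{Parts (c) and (d)}
Let $\xi_i$ be adapted indicators with conditional probabilities $\theta_i$. Then $\exp(\sum\xi_i-2\sum\theta_i)$ and $\exp(\frac12\sum\theta_i-\sum\xi_i)$ are supermartingales. So each of
\begin{align}\label{eq:count}
\sum\xi_i\le2\sum\theta_i+4\ln N,\qquad\sum\theta_i\le2\sum\xi_i+8\ln N
\end{align}
fails with probability at most $N^{-4}$. We use these inequalities at most $2N^3$ times.

For (c), it suffices to consider $\gamma\in\mathcal{G}$. Indeed, rounding $\gamma$ up to an element of $\mathcal{G}$ does not change which blocks are covered, and no block is covered when $\gamma>1/8$. For each $R$, each $k\in A_R$ and each $\gamma$, apply the first inequality in \eqref{eq:count} to the alarms of $k$ on $\gamma$-covered blocks inside $I_R$. Such a block has $\theta_i\le1/K$ if it is suspect for $k$, and $\theta_i=0$ otherwise. Blocks of one level are disjoint, so by (b) the number of these suspect blocks is at most
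\[
\frac m\tau\,\s{\Ls}{k}\big(\{n\in I_R:\s{s}{k}_n\ge\gamma\}\big).
\]
Summing over $k\in A$ and using (a) and $\tau=400m^2$ gives (c).

For (d), apply the second inequality in \eqref{eq:count} to all alarms of arm $k$. It shows that at most $K(2z+8\ln N)$ suspect blocks are disjoint from the blocks of all earlier alarms of $k$. Two overlapping blocks are nested, and the shorter one is processed first. So every other suspect block contains the block of an alarm of $k$. There are at most $mz$ such blocks. \qed

\section{Proof of Lemma \ref{lem:alarms}}\label{app:alarms}
The argument is deterministic on $\mathcal{E}$. Fix a phase and a tier. Number the alarms of this phase and tier $1,\dots,F$ in processing order, and let $\mathcal{K}$ be the set of arms that raise them. We first show that
\begin{align}\label{eq:tier}
F\le\Gamma|\mathcal{K}|,\qquad\text{where}\quad\Gamma\doteq C_0\Big(mM+\frac{q^2\Phi}{Km}\Big)
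\end{align}
and $C_0\ge1$ is an absolute constant.

For each pool $R$ such that $A'_R\doteq A_R\cap\mathcal{K}$ is nonempty, let
\[
h_R\doteq2|A'_R|/\lambda_R.
\]
Let $F_R$ be the number of numbered alarms, raised by any arm, whose blocks end in $I_R$. These alarms have consecutive numbers. By \eqref{eq:budget},
\begin{align}\label{eq:load}
\sum_R\lambda_RF_R\le F.
\end{align}
Assign each numbered alarm to the unique pair $(k,R)$ such that $k$ raised it, $k\in A_R$, and its block ends in $I_R$. If alarm $i$ is not the first of its pair, its \emph{gap} is $i-i'$, where $i'$ is the preceding alarm of that pair. There are three kinds of alarms to count.

\emph{First alarms.} There are at most $M|\mathcal{K}|$ of these.

\emph{Alarms with gap greater than $h_R$.} The gaps of one pair $(k,R)$ sum to at most $F_R$, so at most $F_R/h_R$ of them exceed $h_R$. By \eqref{eq:load}, the number of alarms of this kind is at most
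\[
\sum_R|A'_R|\frac{F_R}{h_R}=\frac12\sum_R\lambda_RF_R\le\frac F2.
\]

\emph{Alarms with gap at most $h_R$.} Let $i$ be such an alarm, with block $B$. Alarm blocks of one arm are disjoint, so $B$ begins after the block of $i'$ ends. Hence $B\subseteq I_R$. Any alarm of $k$ between $i'$ and $i$ would have the same phase, tier and pool, so there is none. The age of $k$ is therefore at most $i-i'\le h_R$ throughout $B$. This means that $B$ is $\gamma_R$-covered for $k$, where
\[
\gamma_R\doteq\max\Big\{\frac1{8K},\ \frac1{8q^2h_R}\Big\}.
\]
Lemma \ref{lem:event}(c) holds for all $A$ and $\gamma$ simultaneously, so we may apply it to $A'_R$ and $\gamma_R$. Since $1/\gamma_R\le16q^2|A'_R|/\lambda_R$, the number of alarms of this kind is at most
\[
C\sum_R|A'_R|\Big(m+\frac{q^2}{Km}\Big(b_R+\frac{\ln(1/\eta_R)}{\lambda_R}\Big)\Big)\le C|\mathcal{K}|\Big(mM+\frac{q^2\Phi}{Km}\Big).
\]
The last step rewrites the sum as a sum over $k\in\mathcal{K}$ and over the pools containing $k$. Adding the three counts and subtracting $F/2$ from both sides proves \eqref{eq:tier}.

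Now consider a phase with $a\ge2\Gamma$. An arm needs $a$ alarms to complete a tier. By \eqref{eq:tier}, at most half of the arms that raise an alarm in a tier complete that tier. So at most $K2^{-q}<1$ arms complete tier $q$, and the phase never ends. It follows that every quota used is smaller than $4\Gamma$. An arm raises at most $qa$ alarms in a phase, and the quotas double, so it raises at most $8q\Gamma$ alarms in total. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We may assume that $\Phi<\infty$. We show that on $\mathcal{E}$, every arm satisfies
\begin{align}\label{eq:final}
\s{\Ls}{k}([N])\le C\ell\big(q^3\Phi+qm^2KM+m^2\Psi\big).
\end{align}
This suffices, because $\s{\Ls}{k}([N])\le2N$ always holds and $\mathcal{E}$ fails with probability at most $C/N$.

First suppose that $K<m$. Apply Lemma \ref{lem:event}(a) with $A=\{k\}$ and $\gamma=1/(8K)$ to each pool containing $k$. Since $\lambda_R\le1$, this gives $\s{\Ls}{k}([N])\le C(K\Phi+KmM)$. As $K<m\le\ell$, \eqref{eq:final} follows.

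Now suppose that $K\ge m$. By Lemma \ref{lem:event}(d) and Lemma \ref{lem:alarms}, the number $Z$ of blocks that are suspect for $k$ satisfies
\[
Z\le C\big(qKmM+q^3\Phi/m\big).
\]
Take a partition that attains the minimum in \eqref{eq:psi} for arm $k$. It has at most $\Psi$ intervals. Split each of them into at most $2m$ blocks, and then keep halving any block that is suspect for $k$. A block of length one is never suspect, because $2<10\tau$. Each halving uses a different suspect block and increases the number of blocks by one. We thus obtain a partition of $[N]$ into at most $2m\Psi+Z$ blocks, none of which is suspect. Each lies inside one of the original intervals, so Lemma \ref{lem:event}(b) gives
\[
\s{\Ls}{k}([N])\le6\Psi+Cm\ell\,(2m\Psi+Z).
\]
Substituting the bound on $Z$ proves \eqref{eq:final}. \qed

\section{Proof of Theorem \ref{thm:terms}}\label{app:terms}
\paragraph*{Part (a)}
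Take the instance in which all prevalences are $0$, and the $K$ instances in which one arm has prevalence $1$ and the rest have prevalence $0$. On the first instance, some arm $k$ remains unsampled during the first $\lfloor K/2\rfloor$ rounds with probability at least $1/2$. On this event, the strategy behaves in the same way when arm $k$ has prevalence $1$. The squared errors of any estimate on these two instances sum to at least $1$. Adding over the first $\lfloor K/2\rfloor+1$ estimates shows that the two costs sum to at least $K/(4N)$.

\paragraph*{Part (b)}
From here on, we write outcomes as $\pm1$. Let $\delta^2=K\ln Q/(4N)\le1/4$, and draw $Q$ independent uniform words $c\in\{\pm1\}^N$. Fix a round $n$, a sign $\sigma$, a set $H\subseteq[n-1]$ with $|H|\le2N/K$, and values $y\in\{\pm1\}^H$. Consider the average
\begin{align}\label{eq:code}
\frac1Q\sum_c\one\{c_n=\sigma\}\prod_{i\in H}(1+\delta c_iy_i).
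\end{align}
Its terms are independent and nonnegative. They have mean $1/2$ and second moment $\frac12(1+\delta^2)^{|H|}\le\frac12\sqrt Q$.

An average of $Q$ i.i.d.\ nonnegative variables with second moment $v$ falls $t$ below its mean with probability at most $\exp(-Qt^2/(2v))$. This is the Chernoff bound combined with $e^{-x}\le1-x+x^2/2$ for $x\ge0$. So \eqref{eq:code} is below $1/4$ with probability at most $\exp(-\sqrt Q/16)<3^{-N}$. There are fewer than $3^N$ choices of $(n,\sigma,H,y)$. We can therefore fix words for which \eqref{eq:code} is always at least $1/4$.

In the instance $(k,c)$, arm $k$ has prevalence $(1+\delta c_n)/2$ in round $n$, and the other arms have prevalence $1/2$. Given a strategy, choose an arm $k$ whose expected number of samples under $\Py_0$ is at most $N/K$. With $\Py_0$-probability at least $1/2$, it is sampled at most $2N/K$ times.

The likelihood ratio of the history before round $n$, under $(k,c)$ relative to $\Py_0$, is the product in \eqref{eq:code}. Here $H$ and $y$ are the times and outcomes of the samples of arm $k$. Let $p_+$ and $p_-$ be the pmfs with prevalences $(1\pm\delta)/2$. Every estimate $x$ satisfies $\|x-p_+\|^2+\|x-p_-\|^2\ge\delta^2$. Consequently, for every $n$,
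\[
\frac1Q\sum_c\E_{(k,c)}\big\|\s{\hp}{k}_n-\s{p}{k}_n\big\|^2\ge\frac{\delta^2}4\,\Py_0\big[|H|\le2N/K\big]\ge\frac{\delta^2}8.
\]
Averaging over $n$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:waves}}\label{app:waves}
\paragraph*{Part (a)}
A \emph{description} consists of a set of arms $A$, an interval $I$ split into $S$ pieces, an integer $r\in[K]$, and matrices $X\in[-1,1]^{|A|\times r}$ and $X'\in[0,1]^{r\times S}$ whose entries are multiples of $N^{-2}$. It defines a model whose prevalences on $A\times I$ are the entries of $XX'$, clipped to $[0,1]$, and whose other prevalences are $1/2$. Descriptions admit a prefix code of length at most $Cr(S+|A|)\ln N$. Let $\pi$ give each description a mass proportional to $2^{-\text{length}}$. By Kraft's inequality, this mass is at least $2^{-\text{length}}$.

Consider the matrix of prevalences of wave $i$, with a row for each arm and a column for each piece. Its rank is at most $r_i+1$. Choose a basis of its row space, consisting of rows of the matrix, that spans the largest volume. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. (For the zero matrix, use one zero row.) Rounding both factors to multiples of $N^{-2}$ changes each prevalence by at most $2KN^{-2}\le2/N$. So the pool $R=A_i\times I_i$, with tolerance $b_R=4$, has $\ln(1/\eta_R)\le CD_i\ln N$. Give this pool the share $D_i/(2D)$.

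For each arm, make the constant periods before and after its wave into separate pools, each with tolerance $4$ and share $1/(2K)$. The same argument gives $\ln(1/\eta_R)\le C\ln N$ for these pools. The resulting plan satisfies \eqref{eq:budget}, and it has $M\le3$ and $\Phi\le C(D+K)\ln N$. Also $\Psi\le D+3$. Theorem \ref{thm:main} now gives (a).

\paragraph*{Parts (b) and (c)}
For each arm $k$, choose an integer $0\le\nu_k\le N$. If $\nu_k=0$, the arm has prevalence $1/2$. Otherwise, split $[N]$ into $\nu_k$ intervals of length at most $2N/\nu_k$, in a way that depends only on $\nu_k$. On each interval $B$, give the arm prevalence $(1+\delta\sigma)/2$, using an independent uniform sign $\sigma$ for each arm and interval.

The signs remain independent under the posterior. The posterior mean $\mu$ of a sign is a martingale that starts at zero and moves only when its arm is sampled in its interval. The conditional variance of such a move is
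\[
\frac{\mathrm{Cov}(\sigma,Y)^2}{\mathrm{Var}(Y)}=\frac{\delta^2(1-\mu^2)^2}{1-\delta^2\mu^2}\le\delta^2.
\]
Its final value therefore satisfies $\E\mu^2\le\delta^2\E\s{T}{k}_B$. In each round of $B$, any estimate has expected squared error at least $\frac{\delta^2}2(1-\E\mu^2)$, even if it is formed after round $N$. Writing $\s{T}{k}$ for the total number of samples of an arm with $\nu_k>0$, we obtain
\begin{align}\label{eq:assouad}
\frac1N\E\,\s{\Ls}{k}([N])\ge\frac{\delta^2}2\Big(1-\frac{2\delta^2\,\E\s{T}{k}}{\nu_k}\Big).
\end{align}

For (b), treat each group as follows. If $S_i\ge|A_i|$, set $\nu_k=S_i$ for $r_i$ of its arms and $\nu_k=0$ for the others. Otherwise, set $\nu_k=r_i$ for all of its arms. Every choice of signs gives an instance of the required form, and $\nu\doteq\sum_k\nu_k$ lies in $[D/2,D]$. Take $\delta^2=\nu/(4N)$. Some arm with $\nu_k>0$ has $\E\s{T}{k}\le N\nu_k/\nu$. For this arm, the right side of \eqref{eq:assouad} is at least $\nu/(16N)\ge D/(32N)$. Some choice of signs has at least this cost.

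For (c), the expected sample counts do not depend on the instance, so we can first choose an arm with $\E\s{T}{k}\le N/K$. Set $\nu_k=S$ for this arm and zero for the others, and take $\delta^2=KS/(4N)$. The right side of \eqref{eq:assouad} is then at least $KS/(16N)$. \qed

\section{Proof of Proposition \ref{prop:bursts}}\label{app:bursts}
Choose an arm $k$ whose counts $T_i\doteq\s{T}{k}_{B_i}$ satisfy $\sum_i\E_0T_i^2\le\kappa\beta^2$. Let $\delta^2=1/(8\beta\sqrt\kappa)$. This is at most $1/8$, because $\kappa\ge1/\beta$. Give arm $k$ prevalence $(1+\delta\sigma_i)/2$ on $B_i$, with independent uniform signs $\sigma_i$, and let every other prevalence be $1/2$. Each such instance has a single group with $r_1=1$ and $S_1=K$, so $D=2K$. Let $\Py_1$ be the law of the history under this mixture.

Let $W$ be the running sum of the outcomes of arm $k$ within $B_i$, and let $T$ be their running number. The posterior mean of $\sigma_i$ under $\Py_1$ is $\mu=\tanh(W\operatorname{artanh}\delta)$, so $|\mu|\le\delta|W|$. In the chain rule for $\mathrm{KL}(\Py_0\|\Py_1)$, the next sample of arm $k$ in $B_i$ contributes $-\frac12\ln(1-\delta^2\mu^2)\le\delta^4W^2$.

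Under $\Py_0$, such a sample increases $W^4$ by $6W^2+1$ in conditional mean, and it changes $W^4-6TW^2$ by $-6T-5$ in conditional mean. Let $W_i$ be the final value of $W$. The second fact and the Cauchy--Schwarz inequality give $\E_0W_i^4\le36\,\E_0T_i^2$. By the first fact, the values of $W^2$ just before the samples have expected sum at most $6\,\E_0T_i^2$. Hence
\[
\mathrm{KL}(\Py_0\|\Py_1)\le6\delta^4\kappa\beta^2=\frac3{32}.
\]
By Pinsker's inequality, the two laws are within total variation distance $1/4$.

Let $\mu_i$ be the final posterior mean of $\sigma_i$. Since $\E_0W_i^2=\E_0T_i$,
\[
\E_0\Big[\frac1K\sum_i\mu_i^2\Big]\le\frac{\delta^2}K\sum_i\E_0T_i\le\delta^2\beta\sqrt{\kappa/K}\le\frac18.
\]
This average lies in $[0,1]$, so its expectation under $\Py_1$ is at most $1/2$. The expected total error of arm $k$ under the mixture is therefore at least
\[
K\beta\cdot\frac{\delta^2}2\cdot\frac12=\frac{K}{32\sqrt\kappa},
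\]
and some choice of signs gives at least this error. \qed

\end{document}
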